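# DEPTH DOES NOT AMORTIZE: LOWER BOUNDS FOR BATCHED RELU NETWORK EVALUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A batch of $B$ inputs passes through a ReLU network of depth $L$ and width $d$ in $L$ matrix products. We study whether an exact algorithm must pay for all $L$ of them, even if it may preprocess the network without limit, branch and use randomness. For algorithms that branch on polynomials of bounded degree and use the working memory of the forward pass, we prove that it must. The cost is $LBd^{\omega-1}$ for $B\ge d$, and $L$ rectangular products for $B\le d$, up to subpolynomial factors. This is one point on a time–space tradeoff that we prove for every memory size. With no restriction on degree or memory, a single input already costs $\Omega(Ld^2/\log(Ld))$. When the weights are part of the input and $B\le d$, every algorithm pays for $L$ products on almost every instance with a constant fraction of active units. The proofs use no hardness conjecture. Their main tool is a network that reads its input as a sum of linear forms placed at random infinitesimal scales.

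## 1 INTRODUCTION

A ReLU network is affine on each of its linear regions. Anonymous (2027) use this to split batched evaluation into locating each input and applying the map of its region. They show that the second task can be cheaper than the forward pass by a factor of $\min(L,d)$. Without region labels, their best general algorithm performs one fast matrix product per layer, while their lower bound is a single product and does not survive preprocessing of the weights. They leave open whether the $L$ products can be amortized.

For a fixed network, the standard methods stop short of this question. Counting regions gives at most $O(LdB)$. Counting the real parameters that must be read gives at most $O(Ld^2)$. An argument confined to one open piece of the input space gives at most $O(Bd^2)$, because a stored affine map is correct there. The forward pass costs $LBd^{\omega-1+o(1)}$ for $B\ge d$, where $\omega$ is the exponent of matrix multiplication. For deep networks this exceeds all three bounds unless $\omega=2$.

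We reach it by showing that an algorithm cannot locate its inputs without, in effect, computing a constant fraction of the network's inner products.

### 1.1 Our Results

Write $\mu(a,b,c)$ for the asymptotic cost of multiplying an $a\times b$ matrix by a $b\times c$ matrix, so that $\mu(d,d,d)=d^\omega$. The notation $\tilde\Omega$ hides powers of $\log(LdB)$. The first two theorems assume $L\ge C\log(LdB)$ for an absolute constant $C$. They hold for evaluation, for labeling, and for merely deciding whether some input has a positive output.

**Theorem 1.1 (Fixed network, every batch size; informal version of Theorem 4.3 and Corollary 4.4).** *There is a network of depth $L$ and width $d$ for which, after unlimited preprocessing, every randomized algorithm of bounded degree with $S$ working registers needs*
$$\tilde\Omega\big(LdB\cdot\phi(S)\big)\ \text{operations},\qquad \phi(S)=\min_{a\le Ld,\ b\le B,\ ab\le S}\ \frac{\mu(a,d,b)}{ab}. \tag{1}$$
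*With the memory of the forward pass, $S=O(d\min(d,B))$, this is $\tilde\Omega(LBd^{\omega-1})$ for $B\ge d$ and $\tilde\Omega(L\,\mu(d,d,B))$ for $B\le d$.*

The minimum is over positive integers. It is the lowest price per entry of a tile of pre-activations that fits in memory. For thin batches, both restrictions on the algorithm can be dropped.

**Theorem 1.2 (Fixed network, arbitrary algorithms; informal version of Theorem 4.5).** *There is a network of depth $L$ and width $d$ for which, after unlimited preprocessing, every randomized algorithm needs $\Omega(Ld^2/\log(Ld))$ operations on one input.*

Without preprocessing, no special network is needed.

**Theorem 1.3 (Weights as input; informal version of Theorem A.1 and Proposition A.3).** *Let $B\le d$. Every algorithm needs $\Omega(L\,\mu(d,d,B))$ operations to evaluate almost every instance in which each input activates a constant fraction of each layer, even if it is given the labels. Deterministic labeling has the same lower bound in the worst case.*

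Table 1: Bounds up to subpolynomial factors. Here $\alpha$ is the dual exponent of matrix multiplication. Every upper bound is the layer-by-layer algorithm of Anonymous (2027, Theorem B.2).

| Weights | Algorithms | Batch | Upper bound | Lower bound |
|---|---|---|---|---|
| Fixed | bounded degree, memory $d^2$ | $B\ge d$ | $LBd^{\omega-1}$ | $LBd^{\omega-1}$ |
| Fixed | bounded degree, memory $dB$ | $B\le d$ | $L\mu(d,d,B)$ | $L\mu(d,d,B)$ |
| Fixed | all | $B\le d^\alpha$ | $Ld^2$ | $Ld^2$ |
| Input | all | $B\le d$ | $L\mu(d,d,B)$ | $L\mu(d,d,B)$ |
| Fixed | bounded degree | any | $L\mu(d,d,B)$ | $\mu(Ld,d,B)$ |

### 1.2 Our Techniques

**Digits at random scales.** A hard input consists of a vector $x$ and numbers $y=\sum_\ell\eta_\ell\langle w_\ell,x\rangle$, where the scales $\eta_1\gg\eta_2\gg\cdots$ are random. We call the summands digits. The network finds the scale of the leading digit, subtracts that digit, and repeats. Thus $d$ input coordinates hold nearly $Ld$ inner products.

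**Deleting one digit.** We compare a run of the algorithm with its run on the input from which one digit has been deleted. If no test is sensitive to that digit, the algorithm also misses a smaller change that flips the answer. Otherwise, because the scale is random, the digit almost always divides the leading term of the first sensitive test.

**Differentiating the table.** Preprocessing produces real constants that may depend on the weights in any way. Derivations of the field $\mathbb R$ let us differentiate them all the same. A stretch of $r$ steps then becomes an approximate bilinear algorithm, with $O(r)$ products, for many entries of a matrix product. What the stretch inherits in memory accounts for only $O(S)$ of those entries, so we can add up the costs of the stretches.

### 1.3 Other Related Work

The closest direct-sum theorem is that of Saha et al. (2026), who bound the circuit size of transformers using the theorems of Baur & Strassen (1983) and Schönhage (1981). Lin & Myrisiotis (2026) extend it to branching machines by fixing one execution on an open set. Theorem A.1 follows their route; its new part is the treatment of arbitrary activation masks. Both papers take the weights as inputs. The second asks for a target whose hardness lies only in locating the piece, and the networks of Theorems 1.1 and 1.2 are of that kind.

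Chen (2026) shows that deterministically verifying a bilinear map costs its border rank, in a line of work going back to Lickteig and to Bürgisser (2004). Our labeling bound with the weights as input is a short deduction from that theorem. Region counting is the method of Ben-Or (1983). Hopkins et al. (2020) nearly match the counting bound for hyperplane arrangements when a linear test has unit cost. We charge for the arithmetic inside each test.

Several ingredients are classical:

- Transcendence degree bounds the gain from preprocessing (Winograd, 1970; Bürgisser et al., 1997, Chapter 5).
- Infinitesimal inputs appear in Grigoriev et al. (1996) and Erickson (1999).
- Random exponents break ties as in Mulmuley et al. (1987).
- Second-order terms of a circuit bound tensor rank (Strassen, 1973).
- Cutting a run into stretches follows Hong & Kung (1981) and Borodin & Cook (1982).
- Borel-fixed subspaces were used for border rank by Landsberg & Michałek (2017).

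The current bounds are $\omega\le9/4$ (OpenAI, 2026) and $\alpha\ge1/2$ (Uznański, 2026). Our theorems hold whatever the true values are.

### 1.4 Discussion

Given its label and a table of regional maps, one input is evaluated in $O(Ld+d^2)$ operations. Theorem 1.2 shows that finding the label can cost nearly $\min(L,d)$ times more, however large the table is. In the worst case, location therefore consumes almost the whole saving that labels offer.

All results concern exact arithmetic. The fixed network has weights of enormously different magnitudes, and we make no claim about approximate or floating-point evaluation. Theorem 1.3, by contrast, applies to an ordinary Gaussian network and batch.

### 1.5 Open Problems

**Large memory.** The last row of Table 1 leaves a gap of at most $d^{\omega-2}$. Our network cannot close it (Remark 4.6). For unrestricted algorithms, the amortization question remains open when $B>d^\alpha$ with fixed weights, and when $B>d$ with the weights as input.

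**High degree.** Theorem 4.3 loses the square of the degree. We do not know whether this loss is necessary.

### 1.6 Paper Organization

Section 2 fixes the model and the algebraic tools. Section 3 constructs the hard network and analyzes the tests of any algorithm for it. Section 4 proves the bounds for a fixed network. Appendix A treats the weights as input.

## 2 PRELIMINARIES

### 2.1 The Computational Model

A *program* is a finite tree of steps acting on real registers. A step loads an input or an arbitrary real constant, performs one of $+,-,\times,\div$, branches three ways on the sign of a register, or writes an output. The *time* $T$ is the depth of the tree, and the *memory* $S$ is the number of registers. Inputs may be reread.

Neither the size of the tree nor the number of its constants is charged. This models unlimited preprocessing, read-only tables and discrete state. A *randomized program* is a distribution over programs that is correct on each input with probability at least $2/3$.

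Keeping numerators and denominators separately removes division from a decision program, at a constant factor in time and memory. In Sections 3 and 4 programs are division-free, so every value is a polynomial in the input. The *degree* $\Delta\ge1$ bounds the degrees of the polynomials that are tested or written. Other intermediate values are unrestricted. For a fixed network the forward pass has degree 1, and a distance test has degree 2.

A network of depth $L$ and width $d$ has $z_0=x$, $z_\ell=\sigma(W_\ell z_{\ell-1}+b_\ell)$ for $\ell<L$, and $f(x)=W_Lz_{L-1}+b_L$. Here $W_\ell\in\mathbb R^{d\times d}$ and $\sigma(z)=\max(z,0)$. *Labeling* a batch means reporting which hidden units are positive on each input. *Detection* means deciding whether the first coordinate of $f$ is positive on some input of the batch.

### 2.2 Matrix Multiplication and Border Rank

Let $\langle a,b,c\rangle$ be the tensor of the $a\times b$ by $b\times c$ product. A tensor has *border rank* at most $r$ if it lies in the Zariski closure of the complex tensors of rank at most $r$. The border rank of a space of matrices is that of the tensor whose slices form a basis of it.

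With $\omega(\cdot,\cdot,\cdot)$ the rectangular exponent, put $\mu(a,b,c)=2^{\omega(\log_2a,\log_2b,\log_2c)}$ for real $a,b,c\ge1$.

**Fact 2.1 (Schönhage, 1981; Lotti & Romani, 1983).** *The function $\mu$ is symmetric, and $\log\mu$ is convex in the logarithms of its arguments. It satisfies $ab\le\mu(a,b,c)\le abc$, and $\mu(a,b,c)\le\mu(\lambda a,b,c)\le\lambda\mu(a,b,c)$ for $\lambda\ge1$. The direct sum of $q$ copies of $\langle a,b,c\rangle$ has border rank at least $q\,\mu(a,b,c)$.*

### 2.3 Infinitesimals

Let $K$ be the field of formal real Puiseux series in a positive infinitesimal $\varepsilon$. It is real closed. A first-order statement with real parameters that holds for all small real $\varepsilon>0$ also holds in $K$ (Basu et al., 2006, Chapters 2 and 3).

For a nonzero scalar, matrix or polynomial $P$ over $K$, let $v(P)$ be the least exponent of $\varepsilon$ in it. The *initial part* $\operatorname{in}(P)$ is the coefficient of $\varepsilon^{v(P)}$, a real object of the same type. Put $v(0)=\infty$ and $\operatorname{in}(0)=0$. When $v(P)\ge0$, the *residue* of $P$ is its coefficient of $\varepsilon^0$.

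The initial parts of the elements of a $K$-space of matrices form a real space of the same dimension, by Gaussian elimination with pivots of least $v$. If the $K$-space lies in the span of $r$ rank-one matrices, then the real space has border rank at most $r$. Indeed, the polynomial equations for border rank pass to residues.

## 3 A NETWORK THAT HIDES ITS REGIONS

Fix $d\ge5$ and an integer $n\ge Ld^2$. One network will serve every batch size with $Ld^2B\le n$. Set
$$k=\lfloor d/5\rfloor,\qquad m=\lceil\log_2 8n\rceil,\qquad M=2^m,\qquad h=\lfloor(L-2)/m\rfloor,$$
and assume $h\ge32$. Choose vectors $w_{\ell j}\in[1,2]^k$, for $\ell\in[h]$ and $j\in[k]$, whose $hk^2$ entries are algebraically independent over $\mathbb Q$.

### 3.1 Digits and Their Decoder

Input $i$ of a hard batch consists of $x_i\in[1,2]^k$ and numbers $y_{(1,i)},\dots,y_{(k,i)}$, padded with zeros. Write $x=(x_1,\dots,x_B)$.

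A *digit* is a triple $e=(\ell,j,i)$. Its *level* is $\ell$, its *chain* is $c=(j,i)$, and its linear form is $\xi_e(x)=\langle w_{\ell j},x_i\rangle$. A *code word* $u$ assigns a number $u_e\in\{0,\dots,M-1\}$ to each digit, and defines
$$\eta_e=\varepsilon^{(\ell-1)M+u_e},\qquad y^u_c(x)=\sum_{e\text{ in chain }c}\eta_e\,\xi_e(x). \tag{2}$$
Let $\tau=\varepsilon^{hM}$, and let $\mathbf 1_c$ be the unit vector of chain $c$. The following network notices a change of size $\tau$ beneath all the digits.

**Lemma 3.1 (Decoder).** *For real $0<\varepsilon\le1/5$ there is a network $f_\varepsilon$ of depth $L$ and width $d$ with the following property. For all $u$, $c$ and $x\in[1,2]^{kB}$, the answer to detection is no on $(x,y^u(x))$ and yes on $(x,y^u(x)+\tau\mathbf 1_c)$. The first output of $f_\varepsilon$ is the value of a hidden unit.*

*Proof.* The network carries $x_i$ in $k$ units and treats the $k$ chains of the input in parallel. Each chain keeps a remainder $r$, initially its $y$-coordinate.

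Suppose the digits before $e=(\ell,j,i)$ have been subtracted. All forms lie in $[k,4k]$ and the later exponents are distinct and larger, so $\eta_e\xi_e\le r\le2\eta_e\xi_e$. Start with $p=\varepsilon^{(\ell-1)M}\xi_e$. For $t=m-1,\dots,0$, put $\lambda=\varepsilon^{2^t}$ and $s=r/\lambda-2p$, and update
$$p\leftarrow\lambda p+(1-\lambda)\big(\sigma(s)-\sigma(s-p)\big).$$
The invariant before step $t$ is that $\eta_e\xi_e=\varepsilon^qp$ for an integer $0\le q<2^{t+1}$. If $q\ge2^t$, then $s\le0$ and $p$ becomes $\lambda p$. Otherwise $s\ge(1/\varepsilon-2)p\ge p$, and $p$ is unchanged. After the last step $p=\eta_e\xi_e$, and we replace $r$ by $r-p$.

Each step uses one hidden layer with four units per chain, namely $r$, $p$, $\sigma(s)$ and $\sigma(s-p)$. The carried values are nonnegative, and all other updates are affine. After $hm$ layers, every remainder is $0$ except that of a perturbed chain, which is $\tau$. One more hidden unit computes $\sigma(\sum r-\tau/2)$, and the remaining layers copy it to the first output. □

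A program that evaluates or labels $f_\varepsilon$ solves detection in at most twice the time, by testing the relevant values as it writes them. It therefore suffices to bound detection.

### 3.2 Many Digits Are Exposed

We now work over $K$. Let $y^{u\setminus e}$ be $y^u$ with the term $\eta_e\xi_e$ deleted. It does not depend on $u_e$.

**Definition 3.2 (Exposure).** A polynomial $g\in K[x,y]$ *exposes* a digit $e$ of $u$, in chain $c$, if
$$P(x,z)=\operatorname{in}\Big(g\big(x,\ y^{u\setminus e}(x)+\eta_ez\mathbf 1_c\big)\Big)\in\mathbb R[x,z]$$
is nonzero and divisible by $z$. It exposes $e$ *cleanly* if moreover $P=z^\nu\psi(x)$ for some $\nu\ge1$.

In the clean case, substituting $z=\xi_e(x)$ gives
$$\operatorname{in}\big(g(x,y^u(x))\big)=\xi_e^{\nu}\psi\neq0. \tag{3}$$
The forms $\xi_e$ are pairwise nonproportional. Hence a test of degree at most $\Delta$ cleanly exposes at most $\Delta$ digits of $u$.

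The next lemma is the only place where correctness of the algorithm is used.

**Lemma 3.3 (Exposure lemma).** *The following holds for all sufficiently small real $\varepsilon>0$. Suppose a randomized program of time $T\le n$, memory $S$ and degree $\Delta$ solves detection for $f_\varepsilon$ on batches of size $B$. Then there are a deterministic program over $K$ with the same bounds, a path in it, and a code word $u$, such that the tests on the path expose at least $hkB/8$ digits of $u$. If $\Delta T\le n$, the same holds with clean exposure.*

*Proof.* *Passing to $K$.* Let $\Gamma\subset[1,2]$ be a set of $12\cdot6^nM^{hkB}hkB$ rationals. Draw $x\in\Gamma^{kB}$, a code word $u$ and a chain $c$ uniformly and independently. A program *separates* $(x,u,c)$ if it follows different paths on the two batches of Lemma 3.1. The randomized program is correct on both with probability at least $1/3$. So some deterministic program separates at least a third of the triples.

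There are finitely many tree shapes of time at most $n$. The existence of constants that make some shape separate a third of the triples, within the given bounds, is therefore a first-order statement about $\varepsilon$. It is either true for all small $\varepsilon$ or false for all small $\varepsilon$. Only finitely many tuples $(B,T,S,\Delta)$ matter, so one threshold on $\varepsilon$ serves them all. Below that threshold, the hypothesis implies that the statement holds in $K$. Fix such a program over $K$.

*Fixing $x$.* Consider the nonzero polynomials $\operatorname{in}(g(x,y^{u\setminus e}(x)))$, over all tests $g$ in the tree and all $u$ and $e$. There are at most $3^nM^{hkB}hkB$ of them, each of degree at most $2^n$. By the Schwartz–Zippel lemma, at most $1/12$ of the grid points are zeros of any of them. Fix a grid point $x^*$ that is not such a zero and at which at least a quarter of the pairs $(u,c)$ are separated.

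*Deleting a digit.* Fix a digit $e$ in chain $c$, and fix all entries of $u$ except $u_e$. The *reference path* is the path followed on $(x^*,y^{u\setminus e}(x^*))$. For each test $g$ on it, expand
$$g\big(x,\ y^{u\setminus e}(x)+z\mathbf 1_c\big)=\sum_\nu C_\nu(x)z^\nu .$$
Neither the path nor the $C_\nu$ depend on $u_e$. Write $\beta=v(\eta_e)$. If the expansion is nonzero, the polynomial $P$ of Definition 3.2 is the sum of $\operatorname{in}(C_\nu)z^\nu$ over those $\nu$ that minimize $v(C_\nu)+\nu\beta$.

Call $g$ *flat* if the expansion is zero or if $\nu=0$ is the only minimizer. By the choice of $x^*$, a flat test has one sign at all points $(x^*,y^{u\setminus e}(x^*)+z\mathbf 1_c)$ with $v(z)\ge\beta$. These points include both batches of Lemma 3.1.

If $(x^*,u,c)$ is separated, some test on the reference path is therefore not flat. The first such test also lies on the path of $(x^*,y^u(x^*))$. It exposes $e$ unless $\nu=0$ ties with another minimizer. It exposes $e$ cleanly unless some two minimizers tie.

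*Counting ties.* The function $\min_{\nu\ge1}(v(C_\nu)+\nu\beta)$, when finite, is strictly increasing in $\beta$. So each test has a tie of the first kind for at most one $\beta$. The lower envelope of $\Delta+1$ lines has at most $\Delta$ corners, so each test has a tie of the second kind for at most $\Delta$ values of $\beta$. Over the reference path this excludes at most $T$, respectively $\Delta T$, of the $M\ge8n$ values of $u_e$.

Thus, for uniform $u$, the path of $(x^*,y^u(x^*))$ exposes $e$ with probability at least $\Pr[(x^*,u,c)\text{ is separated}]-1/8$. The average of this quantity over all digits is at least $1/8$. Some code word attains the average. □

From here on, $f$ denotes $f_\varepsilon$ for one real $\varepsilon$ small enough for Lemmas 3.1 and 3.3.

## 4 FROM EXPOSED DIGITS TO OPERATIONS

### 4.1 A Stretch of the Path Is a Bilinear Algorithm

Regard $\xi_e$ as a bilinear form in the entries of $w$ and $x$, and let $E_e$ be its $0/1$ matrix. These matrices have disjoint supports, and they are the output slices of $\langle hk,k,B\rangle$. Let $\mathcal E$ be their real span.

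**Lemma 4.1 (Stretch lemma).** *Consider $r$ consecutive steps on a path of a program over $K$ of degree $\Delta$, with $S_0$ registers occupied at their start. Suppose their tests cleanly expose a set $\Pi$ of digits of $u$, all of level at least 2. Then some subspace of $\mathcal E$ of dimension at least $|\Pi|-\Delta S_0$ has border rank at most $4\Delta r$.*

*Proof.* *Mixed derivatives.* Extend the entries of $w$ to a transcendence basis of $\mathbb R$ over $\mathbb Q$. The partial derivative with respect to each entry then extends to a derivation of $\mathbb R$. Let these derivations act on $K$ and $K[x]$ coefficient by coefficient, and write $\delta G$ for the vector of their values on $G$. Write $\partial G$ for the gradient in $x$.

For a real point $p$, let $H_p(G)$ be the matrix $\delta\partial G$ evaluated at $x=p$. Then $H_p$ is additive, and
$$H_p(GG')=G\,H_p(G')+G'H_p(G)+\delta G\otimes\partial G'+\delta G'\otimes\partial G, \tag{4}$$
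with everything evaluated at $p$.

Substitute $y=y^u(x)$ along the path, so that every value lies in $K[x]$. Constants and coordinates of $x$ have $H_p=0$. The input $y_c$ has $H_p=\sum_{e\text{ in }c}\eta_eE_e$, whatever $p$ is. Let $\mathcal Y$ be the $K$-span of these matrices over all chains.

Take a generic real line $p(s)$ in $x$-space and its points $p(1),\dots,p(\Delta)$. By (4), at these points the matrix $H_p$ of every value in the stretch lies in
$$\mathcal H+\mathcal U+\mathcal Y .$$
Here $\mathcal H$ is spanned by at most $2\Delta r$ rank-one matrices, and $\mathcal U$ is spanned by the $\Delta S_0$ matrices of the initial registers. For a tested value $G$, the matrix $H_{p(s)}(G)$ is a polynomial in $s$ of degree less than $\Delta$. By interpolation, all its Taylor coefficients at every real $s$ lie in the same space.

*Isolating a digit.* Let $G$ be the value of a test that cleanly exposes $e\in\Pi$, and write $\xi=\xi_e$. By (3), $\operatorname{in}(G)=\xi^\nu\psi$, where we may take $\nu\ge1$ and $\xi\nmid\psi$. The generic line meets the hyperplane $\xi=0$ transversally, at a point $p(s_0)$ where $\psi\ne0$. We have
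$$\delta\partial(\xi^\nu\psi)=\nu\xi^{\nu-1}\psi\,E_e+\delta(\nu\xi^{\nu-1}\psi)\otimes\partial\xi+\nu\xi^{\nu-1}\,\delta\xi\otimes\partial\psi+\xi^\nu\,\delta\partial\psi .$$
Restrict this to the line and take the coefficient of $(s-s_0)^{\nu-1}$.

- The first term gives a nonzero multiple of $E_e$.
- The second gives a matrix of rank at most one, since $\partial\xi$ is constant.
- The third gives a multiple of $\delta\xi\otimes\partial\psi$ evaluated at $p(s_0)$.
- The fourth gives zero.

This coefficient is the residue of the corresponding coefficient of $\varepsilon^{-v(G)}H_{p(s)}(G)$.

Add the two rank-one matrices to $\mathcal H$, for each $e\in\Pi$. Since $|\Pi|\le\Delta r$, the space $\mathcal H$ is now spanned by at most $4\Delta r$ rank-one matrices. For each $e\in\Pi$ we obtain
$$\Omega_e=E_e-Y_e+N_e,\qquad \Omega_e\in\mathcal H+\mathcal U,\quad Y_e\in\mathcal Y,\quad v(N_e)>0 .$$

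*Removing the inputs.* For nonzero $\lambda\in K^\Pi$, write $\Omega(\lambda)=\sum_e\lambda_e\Omega_e$, and likewise for $E$, $Y$ and $N$. We claim that $v(E(\lambda)-Y(\lambda))\le v(\lambda)$.

If $v(Y(\lambda))>v(\lambda)$, this follows from $v(E(\lambda))=v(\lambda)$. Otherwise, note that an element of $\mathcal Y$ attains its least exponent on the support of a level-1 digit. The matrix $E(\lambda)$ vanishes there, so the claim holds again.

Since $v(N(\lambda))>v(\lambda)$, the matrix $\Omega(\lambda)$ is nonzero and has the same initial part as $E(\lambda)-Y(\lambda)$. That initial part lies in $\mathcal E$. So the $\Omega_e$ span a subspace of $\mathcal H+\mathcal U$ of dimension $|\Pi|$, all of whose initial parts lie in $\mathcal E$.

*Removing the registers.* The intersection of this subspace with $\mathcal H$ has dimension at least $|\Pi|-\Delta S_0$. By Section 2.3, its initial parts form the required subspace of $\mathcal E$. □

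### 4.2 Every Subspace Is as Hard as a Tile

Lemma 4.1 does not say which subspace is computed. The symmetry of matrix multiplication makes this immaterial.

**Lemma 4.2 (Tile lemma).** *An $s$-dimensional subspace of $\mathcal E$, with $s\ge1$, has border rank at least $\mu(a,k,b)$ for some integers $a\le hk$ and $b\le B$ with $s/(1+\ln s)\le ab\le s$.*

*Proof.* Let $R$ be its border rank, and identify $\mathcal E\otimes\mathbb C$ with $\mathbb C^{hk\times B}$. The $s$-dimensional subspaces of border rank at most $R$ form a nonempty closed subset of the Grassmannian, invariant under $GL_{hk}\times GL_B$.

A connected solvable algebraic group acting on a nonempty projective variety has a fixed point (Borel, 1991, Theorem 10.4). So one of these subspaces is fixed by all pairs of invertible upper triangular matrices. The diagonal pairs act on the matrix units by distinct characters, so this subspace is spanned by matrix units. By triangularity, their positions form a Young diagram of area $s$.

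Let $b_a$ be the length of its $a$-th longest row. Since $\sum_ab_a=s$ and $\sum_{a\le s}1/a\le1+\ln s$, some $a$ has $ab_a\ge s/(1+\ln s)$. The diagram contains an $a\times b_a$ rectangle, whose slices form $\langle a,k,b_a\rangle$. Fact 2.1 finishes the proof. □

### 4.3 The Time–Space Tradeoff

We now cut the path into stretches and add their costs.

**Theorem 4.3 (Fixed network, every batch size).** *Let $Ld^2B\le n$. Every randomized program of memory $S$ and degree $\Delta$ that solves detection for $f$ on batches of size $B$ has time*
$$T=\Omega\!\left(\frac{LdB\,\phi(S)}{\Delta^2\log^2n}\right),$$
*with $\phi$ as in (1) and an absolute implied constant.*

*Proof.* Since $\phi(S)\le\mu(1,d,1)=d$, the bound is immediate if $\Delta T>n$. Otherwise Lemma 3.3 gives a path that cleanly exposes $D\ge hkB/8-kB\ge hkB/16$ digits of level at least 2. Assign each of them to one test that cleanly exposes it. No test receives more than $\Delta$ digits.

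Put $s=\min(S,D)\le n$. We claim that the path has at least $D/(6\Delta s)$ disjoint stretches, for each of which Lemma 4.1 gives dimension at least $s$.

- If $D<6\Delta S$, take the whole path, which has $S_0=0$.
- Otherwise, end a stretch as soon as it has received $(\Delta+1)S$ digits. Each stretch receives at most $3\Delta S$ digits, so at least $D/(3\Delta S)-1\ge D/(6\Delta S)$ stretches are completed.

For a stretch of $r$ steps, apply Lemma 4.2 to a subspace of dimension exactly $s$. Since $k\ge d/10$,
$$4\Delta r\ \ge\ \mu(a,k,b)\ \ge\ \frac{\mu(a,d,b)}{10}\ \ge\ \frac{s\,\phi(S)}{10(1+\ln s)} .$$
Sum over the stretches and use $D=\Omega(LdB/\log n)$. □

The two ends of the tradeoff have closed forms.

**Corollary 4.4 (Optimality of the forward pass).** *In Theorem 4.3, let $b_0=\min(d,B)$ and $\Lambda=\Delta^2\log^2n$.*

*(i) If $S\le\rho\,db_0$ with $\rho\ge1$, then $T=\Omega(LBd^{\omega-1}/(\rho\Lambda))$ for $B\ge d$, and $T=\Omega(L\,\mu(d,d,B)/(\rho\Lambda))$ for $B\le d$.*

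*(ii) For every $S$, $T=\Omega(\mu(Ld,d,B)/\Lambda)$.*

*Proof.* By Fact 2.1, enlarging a side of a tile does not raise its price $\mu(a,d,b)/(ab)$. This gives (ii).

Shrinking the sides so that the area falls by a factor $\rho$ raises the price by at most $\rho$. For (i), we may therefore enlarge $a$, or shrink the sides, until $ab=db_0$ with real $a,b\ge1$ and $b\le B$. Then $\min(a,b)\le b_0$, so $(\log d,\log b_0)$ lies on the segment from $(\log a,\log b)$ to $(\log b,\log a)$. Symmetry and convexity give $\mu(a,d,b)\ge\mu(d,d,b_0)$. Hence $\phi(S)\ge\mu(d,d,b_0)/(\rho\,db_0)$. □

The forward pass meets part (i) on every network. It handles $b_0$ inputs at a time and runs a recursive bilinear algorithm depth-first, with the linear combinations of weights stored as constants. This has degree 1, memory $d^{1+o(1)}b_0$ and time $L(B/b_0)\,\mu(d,d,b_0)\,d^{o(1)}$.

### 4.4 Arbitrary Degree and Memory

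For one input, we count the constants on the path instead of its products.

**Theorem 4.5 (Fixed network, arbitrary algorithms).** *Every randomized program that solves detection for $f$ on one input has time at least $hk^2/16=\Omega(Ld^2/\log n)$. In particular, $n=Ld^2$ gives $\Omega(Ld^2/\log(Ld))$.*

*Proof.* We may assume $T\le n$. Take the path and code word of Lemma 3.3 with $B=1$. Let $F\subset K$ be the field generated by the constants on the path, the $k^2$ coefficients of $y^u$, and the rational powers of $\varepsilon$. Its transcendence degree over $\mathbb Q$ is at most $T+k^2+1$. The same bound holds for its field of residues $\bar F\subset\mathbb R$, because a polynomial relation over $\mathbb Q$ passes to residues.

Suppose a test $g$ on the path exposes the digit $e=(\ell,j,1)$ in chain $c$, with polynomial $P$. Then
$$Q(x,z)=\operatorname{in}\Big(g\big(x,\ y^u(x)+\eta_ez\mathbf 1_c\big)\Big)=P\big(x,\ z+\xi_e(x)\big)$$
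is a nonzero polynomial over $\bar F$, and $Q(x,-\xi_e(x))=0$. So $\langle w_{\ell j},x\rangle$ is algebraic over $\bar F$ for every rational $x$ with $Q(x,\cdot)\ne0$. Such points span $\mathbb Q^k$. Hence all $k$ entries of $w_{\ell j}$ are algebraic over $\bar F$.

At least $hk/8$ digits are exposed, and the entries of their vectors are algebraically independent. Therefore $hk^2/8\le T+k^2+1$. Since $h\ge32$, this gives $T\ge hk^2/16$. □

Repeating the input extends the bound to every batch size. For $B\le d^\alpha$ it matches the upper bound $Ld^{2+o(1)}$.

*Remark 4.6 (Tightness for this network).* Apart from $O(1)$ operations per unit, $f$ only computes the inner products $\langle w_{\ell j},\sigma(x_i)\rangle$. A batch therefore costs one product of shape $\langle hk,k,B\rangle$ and $O(LdB)$ further operations. So Corollary 4.4(ii) is tight for $f$ up to subpolynomial factors.

## AI USE STATEMENT

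This paper was written by Claude (Anthropic), starting from Anonymous (2027). Its proofs have not been checked by a referee or a proof assistant.

## REPRODUCIBILITY STATEMENT

There are no experiments. The proofs are in Sections 3 and 4 and Appendix A, and imported results are cited where they are used.

## REFERENCES

Anonymous. The complexity of batched ReLU network evaluation. Submitted to *ICLR*, 2027.

S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2nd edition, 2006.

W. Baur and V. Strassen. The complexity of partial derivatives. *Theoretical Computer Science*, 22, 1983.

M. Ben-Or. Lower bounds for algebraic computation trees. In *STOC*, 1983.

A. Borel. *Linear Algebraic Groups*. Springer, 2nd edition, 1991.

A. Borodin and S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM Journal on Computing*, 11, 1982.

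P. Bürgisser. The complexity of factors of multivariate polynomials. *Foundations of Computational Mathematics*, 4, 2004.

P. Bürgisser, M. Clausen, and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

X. Chen. Deterministic verification and computation of real matrix products have the same arithmetic exponent. arXiv:2611.34814, 2026.

J. Erickson. Lower bounds for linear satisfiability problems. *Chicago Journal of Theoretical Computer Science*, 1999.

D. Grigoriev, M. Karpinski, F. Meyer auf der Heide, and R. Smolensky. A lower bound for randomized algebraic decision trees. *Computational Complexity*, 6, 1996.

J.-W. Hong and H. T. Kung. I/O complexity: The red-blue pebble game. In *STOC*, 1981.

M. Hopkins, D. Kane, S. Lovett, and G. Mahajan. Point location and active learning: Learning halfspaces almost optimally. In *FOCS*, 2020.

J. M. Landsberg and M. Michałek. On the geometry of border rank decompositions for matrix multiplication and other tensors with symmetry. *SIAM Journal on Applied Algebra and Geometry*, 1, 2017.

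Y. Lin and D. Myrisiotis. Transformers are hard for machines, not only for circuits. arXiv:2612.33089, 2026.

G. Lotti and F. Romani. On the asymptotic complexity of rectangular matrix multiplication. *Theoretical Computer Science*, 23, 1983.

K. Mulmuley, U. Vazirani, and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7, 1987.

OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, 2026.

B. Saha, Y. Xu, C. Ye, and H. Yu. On the computational hardness of transformers. arXiv:2603.11332, 2026.

A. Schönhage. Partial and total matrix multiplication. *SIAM Journal on Computing*, 10, 1981.

V. Strassen. Vermeidung von Divisionen. *Journal für die reine und angewandte Mathematik*, 264, 1973.

P. Uznański. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494, 2026.

S. Winograd. On the number of multiplications necessary to compute certain functions. *Communications on Pure and Applied Mathematics*, 23, 1970.

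## A THE WEIGHTS AS INPUT

In this appendix an *instance* consists of the weights, the biases and the batch. Programs may divide, and their degree and memory are unrestricted.

### A.1 Almost Every Instance Costs $L$ Products

Call an instance *$\gamma$-active* if every input activates at least $\gamma d$ units in every hidden layer. With independent centered Gaussian weights and biases, each such count is binomial with mean $d/2$. By Hoeffding's inequality, the instance is then $1/4$-active except with probability at most $LBe^{-d/8}$.

**Theorem A.1 (Almost every instance).** *There is an absolute constant $c>0$ with the following property. Let $L\ge3$ and $\gamma d\ge3$. For every program, the $\gamma$-active instances that it evaluates correctly in fewer than $c\gamma^3L\,\mu(d,d,\min(d,B))$ steps form a set of Lebesgue measure zero. This remains true if the program may depend on the labels.*

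By Fubini's theorem, a randomized program that is this fast is correct with probability zero on almost every $\gamma$-active instance.

*Proof.* *Fixing a path.* Suppose the set has positive measure. Then a subset of positive measure shares one path, of length $T$, and one sequence of activation masks. On that subset the correct output is a polynomial map. The rational functions computed by the path must equal this map identically.

Let $t=\lfloor\gamma d/3\rfloor$ and $b=\min(B,t)$. Keep only the first $b$ inputs, as the columns of $X$, with masks $P_\ell\in\{0,1\}^{d\times b}$. With $\circ$ the entrywise product and $Y$ a constant $d\times b$ matrix, put
$$Z_0=X,\quad Z_\ell=P_\ell\circ(W_\ell Z_{\ell-1}+b_\ell\mathbf 1^\top),\qquad G_L=Y,\quad G_\ell=P_\ell\circ(W_{\ell+1}^\top G_{\ell+1}).$$
The scalar $\Phi=\langle Y,\,W_LZ_{L-1}+b_L\mathbf 1^\top\rangle$ has a circuit of size $O(T)$, since writing the output forces $T\ge dB$. Its gradient also has a circuit of size $O(T)$ (Baur & Strassen, 1983). By the product and quotient rules, the Hessians of all gates of that circuit lie in the span of $O(T)$ rank-one matrices. So at a generic point, the third derivative of $\Phi$ is a tensor of rank $O(T)$.

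At a generic point and for generic $Y$, all $Z_\ell$ and $G_\ell$ have rank $b$. Indeed, if $Z_{\ell-1}$ has rank $b$, then $W_\ell Z_{\ell-1}$ can be any matrix, and we can choose a different active unit for each column. The same argument runs backward for $G_\ell$. Fix such a point.

*Separating the layers.* For $s\le q=\lfloor L/3\rfloor$, let the three arguments of the tensor perturb $W_{3s-2}$, $W_{3s-1}$ and $W_{3s}$ by $V_s$, $A_s$ and $C_s$ respectively. Impose the linear conditions
$$A_sZ_{3s-2}=0,\qquad G_{3s-1}^\top A_s=0,\qquad C_sZ_{3s-1}=0 .$$
In the term involving $V_{s_1},A_{s_2},C_{s_3}$, the perturbation in the lowest layer multiplies its matrix $Z$. The perturbation in the highest layer is paired with its matrix $G$. The term therefore vanishes unless $V$ is lowest and $C$ is highest, that is, unless $s_1\le s_2\le s_3$.

Scale $V_s$ by $\theta^{-s}$ and $C_s$ by $\theta^s$, and let $\theta\to0$. The limit is the direct sum of the $q$ terms with $s_1=s_2=s_3$, and it has border rank $O(T)$.

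*Removing the masks.* Put $\ell=3s-1$. The $s$-th term is $\sum_{i\le b}u_i^\top A_sv_i$, where $v_i$ and $u_i$ are the columns of
$$P_{\ell-1}\circ(V_sZ_{\ell-2})\qquad\text{and}\qquad P_\ell\circ(C_s^\top G_{\ell+1}).$$
The columns of $V_sZ_{\ell-2}$ are arbitrary. Those of $C_s^\top G_{\ell+1}$ are arbitrary vectors orthogonal to the columns of $Z_\ell$. So the $v_i$ and $u_i$ range independently over subspaces of dimension at least $3t-b\ge2t$. Modulo the column spaces of $Z_{\ell-1}$ and $G_\ell$ respectively, these subspaces still have dimension at least $t$.

Choose generic $t\times d$ matrices $R$ and $R'$ subject to $RG_\ell=0$ and $R'Z_{\ell-1}=0$. Restrict $A_s$ to matrices $R^\top A'R'$, with $A'$ an arbitrary $t\times t$ matrix. Each $Ru_i$ and each $R'v_i$ ranges over all of $\mathbb R^t$, so the term restricts to $\langle t,t,b\rangle$. Fact 2.1 gives
$$T=\Omega\big(q\,\mu(t,t,b)\big)=\Omega\big(\gamma^3L\,\mu(d,d,\min(d,B))\big),$$
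a contradiction for small enough $c$. □

### A.2 Labeling Costs $L$ Products

Labels are constant on a region, so the preceding argument does not apply to them. We use the following theorem instead.

**Fact A.2 (Chen, 2026, Theorem 1).** *Let $F$ be a real bilinear map. If a deterministic program of time $T$ decides whether $y=F(u,v)$ for all real $u,v,y$, then $F$ has border rank $O(T)$.*

**Proposition A.3 (Labeling).** *For $L\ge3$ and $d\ge5$, every deterministic program that labels all instances has time $\Omega(L\,\mu(d,d,\min(d,B)))$.*

*Proof.* Let $t=\lfloor d/5\rfloor$ and $b=\min(B,t)$. Suppose we are given $U_\ell\in\mathbb R^{t\times t}$ and $V_\ell,C_\ell\in\mathbb R^{t\times b}$ for $\ell\le L-2$. Take as the batch the unit vectors of $\mathbb R^b$, repeated if necessary, and carry the input $x$ through every layer.

Give layer $\ell$ the units $\sigma(\pm V_\ell x)$, and give layer $\ell+1$ the units $\sigma(\pm(U_\ell V_\ell-C_\ell)x)$. The width is at most $5t$. Since $V_\ell x=\sigma(V_\ell x)-\sigma(-V_\ell x)$, every weight is $0$, $1$, or a given entry up to sign.

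The units of the second kind are all inactive on the whole batch exactly when $U_\ell V_\ell=C_\ell$ for every $\ell$. A labeling program therefore verifies the direct sum of $L-2$ copies of $\langle t,t,b\rangle$ with constant-factor overhead. Facts A.2 and 2.1 give the bound. □
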